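# Algorithm THETAMERGE: Learning regular languages in polynomial time from any sample that hides an observation table

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the canonical automaton of a regular language can be computed in polynomial time from positive and negative data whenever the data contain a finished observation table, anywhere and among arbitrarily many other examples. The learner is not told the rows, the columns, or the number of states. The classical guarantees require data on particular access strings, whereas ours holds for all tables at once. The algorithm uses the Lovász theta function to find merges that every minimal solution must make. In the second part we show that the table itself is NP-hard to find, even if the target is given, and that the algorithm also succeeds on samples in which at most seven strings are pairwise distinguishable. Thus a table in the data always suffices for efficient learning, but retrieving the Myhill-Nerode classes does not require retrieving a table.

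**Key words:** Regular, exact learning, observation table, state merging, semidefinite programming

## 1 Introduction

One of the oldest tasks in grammatical inference is to reconstruct a finite automaton from labeled strings. Finding a smallest consistent automaton is NP-hard [4], even approximately [5], so the question is which samples are good enough for efficient inference. The classical answer is a *characteristic sample* [3, 4, 6]: a set of examples on whose consistent supersets a given algorithm succeeds. Such sets are tailored to the algorithm. The guarantee for RPNI [3], for instance, requires evidence about the length-lexicographically least string leading to each state. Equally conclusive evidence about other strings does not count.

Kasprzik [2] unified query learning and learning from data in a meta-algorithm, GENMODEL, built around Angluin's observation table [1]. She conjectured that every learner which retrieves the Myhill-Nerode classes can be mapped to such a table. This raises two questions. If the table is what the settings have in common, is its mere *presence* in the data enough for efficient learning, whoever chose its rows and columns? And does a learner have to *construct* a table in order to retrieve the classes?

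We answer the first question positively. A single polynomial-time algorithm identifies the target from every sample that hides a table (Theorem 1). On arbitrary data, any automaton it returns is minimal (Theorem 2). Moreover, in the presence of a table the Myhill-Nerode relation is the unique optimum of a semidefinite program (Theorem 3).

The second part of the paper answers the other question negatively, for tables whose cells are confirmed by the data. Unless P = NP, the hidden table cannot be found in polynomial time (Theorem 4). Without any complexity assumption, the algorithm succeeds on samples that contain no table at all (Theorems 5 and 6).

## 2 Preliminaries

Let $\Sigma$ be an alphabet, and let $Pref(Y)$ and $Suff(Y)$ be the sets of prefixes and suffixes of the strings in $Y$. For a regular language $L$ we write $u \equiv_L v$, and call $u$ and $v$ *equivalent*, if $ue \in L \Leftrightarrow ve \in L$ for all $e\in\Sigma^*$. The class $[u]$ of $u$ is identified with the state that $u$ reaches in the minimal total DFA for $L$.

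A *sample* is a pair $X = (X_+, X_-)$ of disjoint finite sets of strings, and we also write $X$ for their union. We assume $X_+ \neq \emptyset$. It is a sample *of $L$* if $X_+ \subseteq L$ and $X_- \cap L = \emptyset$. Let $P = Pref(X)$ and $N = |P|$.

Some learners represent the failure state and others do not. We treat both cases together, with one of the following conventions fixed in advance.

- *Total convention:* $\mathcal{A}_L$ is the minimal total DFA for $L$, and $V = P$.
- *Partial convention:* $\mathcal{A}_L$ is that DFA without its failure state (if there is one), and $V = Pref(X_+)$.

In either case $I$ denotes the number of states of $\mathcal{A}_L$, and every string in $V$ leads to one of them.

**Definition 1.** *Two strings $u, v$ are* obviously different *if for some $e$ one of $ue, ve$ is in $X_+$ and the other is in $X_-$. A* basis *is a set of $I$ pairwise obviously different strings from $V$.*

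A basis contains exactly one string for each state of $\mathcal{A}_L$. It plays the part of the RED rows of a table, but it need not be prefix-closed.

**Definition 2.** *Let $X$ be a sample of $L$ and $K \subseteq V$. The set of strings* identified *by $K$ is the least set $C$ with $K \subseteq C \subseteq V$ such that:*

- *(I1) If $u \in V$ is obviously different from $I-1$ pairwise inequivalent elements of $C$, then $u \in C$.*
- *(I2) If $u, v, ue \in C$, $u \equiv_L v$ and $ve \in V$, then $ve \in C$.*

*The set $K$ is* closed *if:*

- *(T1) $\varepsilon$ is identified.*
- *(T2) For each transition $(q,a) \mapsto q'$ of $\mathcal{A}_L$ there is $u$ with $[u] = q$ such that $u$ and $ua$ are identified.*
- *(T3) Each accepting state is reached by some string in $X_+$.*

*We say that $X$* hides a table *for $L$ if it has a closed basis.*

This is the DFA version of a completeness condition for test suites due to Simão and Petrenko [7]. It is preserved when further examples of $L$ are added. The most familiar special case is the following.

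**Definition 3.** *A sample $X$ of $L$* contains a complete table *if $S \cdot (\Sigma \cup \{\varepsilon\}) \cdot E \subseteq X$ for some prefix-closed set $S$ that meets every class of $\equiv_L$ and some suffix-closed set $E$ that separates every two classes.*

Such a sample hides a table in the total convention. Indeed, one string per class from $S$ forms a basis, and (I1) identifies all strings in $S \cup S\Sigma$.

Next we fix notation for merging states.

**Definition 4.** *A* folding *is an equivalence relation $\sim$ on $P$ such that $u \sim v$ and $ua, va \in P$ imply $ua \sim va$ for $a \in \Sigma$. It is* correct *for $L$ if it relates only equivalent strings. The partial DFA $P/{\sim}$ has the classes $\bar u$ as states, start state $\bar\varepsilon$, and transitions $(\bar u, a) \mapsto \overline{ua}$ for $ua \in P$. Its accepting states are the classes meeting $X_+$.*

*The graph $G_\sim$ has as vertices the classes meeting $V$. Two distinct vertices are adjacent if some string leads in $P/{\sim}$ from one of them to a class meeting $X_+$ and from the other to a class meeting $X_-$.*

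We write $G_0$ for the graph of the identity folding. Its edges are the obviously different pairs in $V$. Each $G_\sim$ is computable in polynomial time by a reachability search in the product of $P/{\sim}$ with itself.

**Lemma 1.** *Let $X$ be a sample of $L$, and let ${\sim} \subseteq {\sim'}$ be correct foldings.*

*(a) Adjacent vertices of $G_\sim$ lie in different classes of $\equiv_L$. Hence $G_\sim$ is $I$-colourable.*

*(b) Sending each class of $\sim$ to the class of $\sim'$ containing it is a graph homomorphism from $G_\sim$ to $G_{\sim'}$.*

Proof: If $e$ leads from $\bar u$ to $\bar w$, then $ue \equiv_L w$, by induction on $|e|$. So if $e$ witnesses that $\bar u$ and $\bar v$ are adjacent, exactly one of $ue, ve$ is in $L$. This gives (a). For (b), the two paths labeled $e$ map to paths in $P/{\sim'}$, and their starting points remain distinct by (a) and the correctness of $\sim'$. □

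Finally, we need the theta function of Lovász [8], applied to the complement graph.

**Definition 5.** *For a graph $G$, let $\theta(G)$ be the minimum of $\|z\|^2$ over all choices of a real vector $z$ and unit vectors $x_v$, one per vertex, such that $\langle z, x_v\rangle \geq 1$ for all $v$ and $\langle x_u, x_v \rangle = 0$ for all edges $uv$.*

**Lemma 2 ([8]).** *If $G$ has a clique of size $k$, then $\theta(G) \geq k$. If $G$ is $k$-colourable, then $\theta(G) \leq k$. If there is a homomorphism from $G$ to $G'$, then $\theta(G) \leq \theta(G')$.*

Proof: The vectors of a clique are orthonormal, so Bessel's inequality gives the first claim. For the second, assign orthonormal vectors to the colours and let $z$ be their sum. For the third, give each vertex the vector of its image. □

We use the theorem of Grötschel, Lovász and Schrijver [9] that, for rational $\eta > 0$, a rational number within $\eta$ of $\theta(G)$ can be computed in time polynomial in the sizes of $G$ and $\eta$.

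## 3 One learner for all hidden tables

### 3.1 Algorithm THETAMERGE

RPNI merges two states when nothing in the data forbids it. Our algorithm merges them only when it can prove that keeping them apart would cost an additional state.

To see how such a proof arises, suppose that $u$ is obviously different from all elements of a basis except $r \neq u$. Declaring $u$ and $r$ different as well creates a clique of size $I+1$. By contrast, declaring two inequivalent strings different leaves the graph $I$-colourable. The function $\theta$ tells these two situations apart without finding either the clique or the colouring.

The input is the sample $X$ alone. Let $\eta = 1/(4N^2)$, let THETA$(G)$ return $\theta(G)$ with an error of at most $\eta$, and let $G + pq$ be $G$ with the edge $pq$ added. The folding $\sim$ and the integer $n$ are global variables. The main body is:

```
INIT;
while FORCED returns a pair (p, q)
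    FOLD(p, q);
return OUTPUT.
```

It uses the following procedures.

```
procedure INIT
    ~ := the identity on P;
    n := an integer nearest to THETA(G_0).

procedure FORCED
    for all distinct non-adjacent vertices p, q of G_~ do
        if THETA(G_~ + pq) > n + 2η return (p, q);
    return none.

procedure FOLD(p, q)
    unite the classes p and q;
    while there are u ~ v and a ∈ Σ with ua, va ∈ P in different classes
        unite the classes of ua and va.

procedure OUTPUT
    A := the restriction of P/~ to the vertices of G_~;
    if A has n states, accepts no string in X_-,
          and (in the total convention) is total
        return A
    else return "insufficient data".
```

FOLD computes the least folding that contains $\sim$ and unites $p$ and $q$. Each call reduces the number of classes, so there are fewer than $N$ loop executions and $O(N^3)$ calls of THETA. The algorithm therefore runs in polynomial time on every input. We write $\approx$ for the final folding.

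**Lemma 3.** *Let $X$ be a sample of $L$, and suppose that INIT sets $n = I$.*

*(a) The folding $\approx$ is correct.*

*(b) Let ${\sim} \subseteq {\approx}$ be a folding, and let $p, q$ be distinct vertices of $G_\sim$ with $\theta(G_\sim + pq) \geq I + 1/N^2$. Then $p$ and $q$ lie in the same class of $\approx$.*

Proof: (a) The identity is correct. Suppose that the current folding $\sim$ is correct and that $p, q$ are inequivalent. By Lemma 1(a), the states of $\mathcal{A}_L$ properly colour $G_\sim + pq$, so THETA returns at most $I + \eta$. Thus FORCED returns only equivalent pairs. The restriction of $\equiv_L$ to $P$ is itself a folding, so it contains the result of FOLD.

(b) The vertices $p$ and $q$ are equivalent, since otherwise $G_\sim + pq$ would be $I$-colourable. Suppose that they lie in distinct classes $p', q'$ of $\approx$. By Lemma 1(a) these classes are non-adjacent. By Lemma 1(b), $G_\sim + pq$ maps homomorphically to $G_\approx + p'q'$. Hence $\theta(G_\approx + p'q') \geq I + 4\eta$, and THETA returns at least $n + 3\eta$. But then the main loop would not have ended. □

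**Lemma 4.** *Let $K$ be closed. A folding $\sim$ that relates every two equivalent identified strings relates every two equivalent strings in $V$.*

Proof: It suffices to show that each $w \in V$ is related to an equivalent identified string. For $\varepsilon$ this follows from (T1). Let $wa \in V$ with $a \in \Sigma$. Then $w \in V$, and $\mathcal{A}_L$ has a transition from $[w]$ on $a$. Choose $u$ for it as in (T2). The induction hypothesis and the assumption give $w \sim u$. Hence $wa \sim ua$, and $ua$ is identified and equivalent to $wa$. □

**Lemma 5.** *Let $X$ be a sample of $L$, and suppose that INIT sets $n = I$. If $K$ is closed and the classes of its elements form a clique of size $I$ in $G_\approx$, then THETAMERGE returns $\mathcal{A}_L$.*

Proof: The folding $\approx$ is correct by Lemma 3(a). So the clique has exactly one vertex $k_q$ for each state $q$ of $\mathcal{A}_L$. We show by induction along Definition 2 that every identified string $u$ lies in $k_{[u]}$. This is clear for $u \in K$.

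Suppose that $u$ is identified by (I1). By the induction hypothesis and Lemma 1(b), $\bar u$ is adjacent to $k_q$ for every $q \neq [u]$. If $\bar u \neq k_{[u]}$, adding an edge between these two vertices creates a clique of size $I+1$. This contradicts Lemmata 2 and 3(b), the latter applied to $\approx$ itself.

Suppose that $ve$ is identified by (I2). The induction hypothesis gives $u \approx v$ and $ue \in k_{[ue]}$. Since $\approx$ is a folding, $ve \approx ue$. As $[ve] = [ue]$, the induction is complete.

By Lemma 4 and correctness, $\approx$ now coincides with $\equiv_L$ on $V$. The automaton $A$ built by OUTPUT thus has exactly the states $k_q$, and its start state is $k_{[\varepsilon]}$. By correctness, each of its transitions is a transition of $\mathcal{A}_L$, and by (T2) none is missing. Its accepting states are those of $\mathcal{A}_L$ by (T3) and $X_+ \subseteq V \cap L$. So $A$ is isomorphic to $\mathcal{A}_L$ and passes the tests in OUTPUT. □

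**Theorem 1.** *THETAMERGE runs in polynomial time, and it returns $\mathcal{A}_L$ on every sample of $L$ that hides a table for $L$.*

Proof: A closed basis is a clique of size $I$ in $G_0$, and $G_0$ is $I$-colourable. Hence $\theta(G_0) = I$ and INIT sets $n = I$. By Lemmata 3(a) and 1(b), the classes of the basis form a clique of size $I$ in $G_\approx$. Lemma 5 applies. □

A user will rarely know whether the data hide a table. This knowledge is not needed in order to trust the output.

**Theorem 2.** *In the total convention, suppose that THETAMERGE returns an automaton $A$ on an arbitrary sample $X$. Then $A$ is a smallest total DFA consistent with $X$. Any other smallest one is isomorphic to $A$, except possibly for the acceptance of states in which no string of $X$ ends.*

Proof: The automaton $A$ accepts $X_+$ by construction and rejects $X_-$ by the test in OUTPUT. Let $B$ be any consistent total DFA, and let $m$ of its states be reached by strings in $P$. These states properly colour $G_0$, so $\theta(G_0) \leq m$ and $n \leq m$. Hence $A$ is smallest.

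If $B$ has exactly $n$ states, it is the canonical automaton of its language and $m = n$. By Lemma 3(a), $\approx$ is correct for that language. Sending $\bar u$ to the state that $u$ reaches in $B$ is therefore well defined. This map is onto, hence bijective, and it preserves the start state and the transitions. Since both automata are consistent with $X$, it also preserves acceptance at every state in which a string of $X$ ends. □

The minimality argument applies in the partial convention as well, with partial DFAs in place of total ones and $V$ in place of $P$.

### 3.2 The Myhill-Nerode relation as an optimum

The successive merges can be replaced by a single convex problem. Consider the following program in vectors $z$ and $x_u$ ($u \in P$), which is a semidefinite program in their inner products:

$$
\begin{array}{lll}
\text{minimize} & \|z\|^2 & \\
\text{subject to} & \|x_u\|^2 = 1,\quad \langle x_u, x_v\rangle \geq 0 & (u, v \in P),\\
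& \langle x_u, x_v \rangle = 0 & (u \in X_+,\ v \in X_-),\\
& \langle x_u, x_v \rangle \leq \langle x_{ua}, x_{va} \rangle & (a \in \Sigma,\ ua, va \in P),\\
& \langle z, x_u \rangle = 1 & (u \in V).
\end{array}
$$

**Theorem 3.** *If $X$ hides a table for $L$, the optimal value is $I$. In every optimal solution and for all $u, v \in V$, the product $\langle x_u, x_v\rangle$ is $1$ if $u \equiv_L v$ and $0$ otherwise.*

Proof: Assign orthonormal vectors to the classes of $\equiv_L$, and let $z$ be the sum of those belonging to states of $\mathcal{A}_L$. This is a feasible solution of value $I$.

In any feasible solution, the constraints make obviously different strings orthogonal. They also make the relation $x_u = x_v$ a folding, since unit vectors are equal exactly if their product is $1$.

Let $K$ be a closed basis. Its vectors are orthonormal, so $\|z\|^2 \geq I$, with equality only if $z = \sum_{r \in K} x_r$. Assume equality, and let $r(u)$ be the element of $K$ equivalent to $u \in V$. We show by induction that $x_u = x_{r(u)}$ for every identified $u$. This is clear on $K$. In case (I1), $x_u$ is orthogonal to all $x_r$ with $r \in K\setminus\{r(u)\}$, so $\langle x_u, x_{r(u)} \rangle = \langle x_u, z\rangle = 1$. Case (I2) follows from the folding property.

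By Lemma 4, $x_u = x_{r(u)}$ holds for all $u \in V$, which proves the theorem. □

### 3.3 The relationship of THETAMERGE to earlier learners

Theorem 1 covers the classical sufficient conditions simultaneously.

- The queries of a successful run of $L^*$ [1] contain a complete table, and so do Gold's characteristic samples [4].
- The sample of all strings of length at most $2I-1$, as used by Trakhtenbrot and Barzdin [10], contains a complete table.
- A characteristic sample for RPNI [3] hides a table in the partial convention, with the least access strings as its basis.

In each of these cases the original learner knows which rows to use, because it has either chosen them or can locate them by a fixed order. The influence of that order is studied in [11]. The following example shows that the restriction matters. Let

$$L = \{w \in \{a,b\}^* \mid 2|w|_a + |w|_b \equiv 0 \bmod 3\},$$
$$X_+ = \{\varepsilon, ab, ba, bbb, aabb\}, \qquad X_- = \{a, b, bb, bab, bba, bbab, bbbb\}.$$

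This sample contains the complete table with $S = \{\varepsilon, b, bb\}$ and $E = \{\varepsilon, b\}$, so THETAMERGE (in the total convention) returns $\mathcal{A}_L$.

RPNI, with $a < b$, first establishes $\varepsilon$, $a$ and $b$ as states. It cannot merge $aa$ with $\varepsilon$, since $bb$ would be accepted. It then merges $aa$ with $a$, which yields the language $\{\varepsilon, ba, bbb\} \cup a^+b \cup a^+bb$. This is consistent with $X_-$, but from now on $aab \notin L$ is accepted. Here $X_+$ is representative and $X_-$ is separative in the sense of [2], so these two properties do not protect a learner that may choose any admissible merge.

Several of our ingredients are known. Coste and Nicolas [12] treat DFA inference as graph colouring. Heule and Verwer [13], and more recently Laumen, Snel and Vaandrager [14], use cliques of distinguishable strings to guide a SAT or SMT solver, without a polynomial time bound. In conformance testing, Simão and Petrenko [7] show that a condition like Definition 2 determines the machine. Their check starts from the known specification and a search for a clique. Vaandrager and Melse [15] check a related condition in quadratic time for a given basis. Using $\theta$ on graphs whose clique number and chromatic number agree goes back to the algorithms for perfect graphs in [9].

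To our knowledge, Theorem 1 is the first polynomial-time guarantee that holds for an arbitrary unknown basis.

## 4 Learning without the table

Once $\mathcal{A}_L$ is known, a table can of course be filled in from it. In that weak sense every successful learner can be mapped to a table. A stronger reading of the conjecture in [2] is that the states can always be obtained as pairwise different rows whose cells are *confirmed by the data*. We refute this reading in two ways, using the total convention throughout.

First, one might suspect that Theorem 1 could also be proved by locating the table.

**Theorem 4.** *Given $\mathcal{A}_L$ and a sample $X$ of $L$ over $\{0,1\}$, it is NP-hard to decide whether $X$ contains a complete table, and NP-hard to decide whether it hides a table for $L$. Unless P = NP, no polynomial-time algorithm finds a basis, even if it is given $\mathcal{A}_L$ and is promised that $X$ contains a complete table.*

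The proof is in A.1. So, unless P = NP, a learner cannot achieve Theorem 1 by collecting $I$ obviously different RED rows.

Second, the evidence for one row may be spread over many strings, none of which is informative enough on its own.

**Definition 6.** *Let $X$ be a sample of $L$ and $I \geq 2$. A* scattered basis *is a union $K \subseteq V$ of non-empty blocks $K_q$ of equal size $b$, one for each state $q$, where all strings in $K_q$ lead to $q$. It must carry a graph $H$, whose edges join obviously different strings, such that for some $d \geq 1$:*

- *(S1) Each string has exactly $d$ neighbours in every block other than its own.*
- *(S2) The adjacency matrix $A_H$ satisfies $y^{T} A_H y \geq -(d-1)\|y\|^2$ for every vector $y$ that sums to zero on each block.*

An ordinary basis is the case $b = d = 1$. Condition (S2) is a strict form of equality in Hoffman's eigenvalue bound for the chromatic number [16].

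**Theorem 5.** *THETAMERGE returns $\mathcal{A}_L$ on every sample of $L$ that has a closed scattered basis.*

Proof: Let $J$ be the all-ones matrix indexed by $K$, and let $\Pi$ be the orthogonal projection onto the vectors that sum to zero on each block. By (S1), the matrices $A_H + d\,\mathrm{Id}$ and $(d/b)J$ agree on the subspace of vectors that are constant on each block, and they preserve it. Being symmetric, they also preserve its orthogonal complement, where $J$ vanishes and (S2) applies. Hence

$$A_H + d\,\mathrm{Id} - (d/b)J - \Pi$$

is positive semidefinite.

Take any vectors as in Definition 5 for $G_0$, and let $t = \|z\|^2$. Let $\mu_q$ be the mean of the vectors in $K_q$, and put $D = \sum_q \sum_{v \in K_q} \|x_v - \mu_q\|^2$. The matrix above has a non-negative inner product with the Gram matrix of the $x_v$, $v\in K$. The term $A_H$ contributes zero, so

$$dIb \;\geq\; \frac{d}{b}\Big\|\sum_{v \in K} x_v\Big\|^2 + D \;\geq\; \frac{dI^2b}{t} + D.$$

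The second step is the Cauchy-Schwarz inequality applied to $\langle z, \sum_{v \in K} x_v\rangle \geq Ib$. Rearranging gives

$$t - I \geq \frac{tD}{dIb}. \tag{1}$$

In particular $t \geq I$. Since $G_0$ is $I$-colourable, $\theta(G_0) = I$ and INIT sets $n = I$.

Now let $u \neq v$ lie in the same block, and take vectors for $G_0 + uv$. Then $D \geq \|x_u - x_v\|^2/2 = 1$. As $d \leq b \leq N$, inequality (1) gives $t - I \geq 1/(db) \geq 1/N^2$. By Lemma 3(b), $u \approx v$.

So each block lies in one class of $\approx$. By (S1) and Lemma 1(b), these classes form a clique of size $I$, and Lemma 5 applies. □

Call a letter $0$ *neutral* for $L$ if $u0 \equiv_L u$ for all $u$. Any regular language can be given a new neutral letter without changing its number of states.

**Theorem 6.** *Let $L$ be a regular language with a neutral letter and $I \geq 2$. There is a sample $X$ of $L$, of size polynomial in $I$ and $|\Sigma|$, such that:*

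*(a) Every set of pairwise obviously different strings has at most seven elements.*

*(b) THETAMERGE returns $\mathcal{A}_L$ on $X$ and on every sample of $L$ containing $X$.*

The proof is in A.2. As an example, take the binary strings in which the number of ones is divisible by $I$. However large $I$ is, the algorithm recovers all $I$ classes and establishes that the result is minimal, from data that do not support eight distinct RED rows.

## 5 Conclusion

We have shown that a regular language can be learned in polynomial time from any sample that hides an observation table for it. This supports the view of [2] that the table is common to the various learning settings: one passive learner can use the data behind any finished table, without knowing how they were collected. At the same time, learning is easier than finding the table unless P = NP, and it remains possible on some samples in which no table exists.

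Several questions remain. We have not tried to optimize the running time, and we do not know whether Theorem 1 can be achieved without semidefinite programming. The merge test relies on all labels being correct, so a version that tolerates errors would be of interest. For tree automata we expect the argument to carry over, with congruence closure in place of FOLD. For weighted automata the analogue of a basis is a fully observed submatrix of maximal rank, and it is unclear what could take the place of $\theta$.

## References

1. Angluin, D.: Learning regular sets from queries and counterexamples. Information and Computation **75**(2) (1987) 87–106
2. Kasprzik, A.: Meta-algorithm GENMODEL: Generalizing over three learning settings using observation tables. Technical report 09-2, University of Trier (2009)
3. Oncina, J., García, P.: Identifying regular languages in polynomial time. In Bunke, H., ed.: Advances in Structural and Syntactic Pattern Recognition. World Scientific (1992) 99–108
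4. Gold, E.M.: Complexity of automaton identification from given data. Information and Control **37**(3) (1978) 302–320
5. Pitt, L., Warmuth, M.K.: The minimum consistent DFA problem cannot be approximated within any polynomial. JACM **40**(1) (1993) 95–142
6. de la Higuera, C.: Characteristic sets for polynomial grammatical inference. Machine Learning **27** (1997) 125–138
7. Simão, A., Petrenko, A.: Checking completeness of tests for finite state machines. IEEE Transactions on Computers **59**(8) (2010) 1023–1032
8. Lovász, L.: On the Shannon capacity of a graph. IEEE Transactions on Information Theory **25**(1) (1979) 1–7
9. Grötschel, M., Lovász, L., Schrijver, A.: The ellipsoid method and its consequences in combinatorial optimization. Combinatorica **1**(2) (1981) 169–197
10. Trakhtenbrot, B.A., Barzdin, Ya.M.: Finite Automata: Behavior and Synthesis. North-Holland (1973)
11. García, P., López, D., Vázquez de Parga, M.: Polynomial characteristic sets for DFA identification. Theoretical Computer Science **448** (2012) 41–46
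12. Coste, F., Nicolas, J.: Regular inference as a graph coloring problem. In: Workshop on Automata Induction, Grammatical Inference, and Language Acquisition, ICML (1997)
13. Heule, M.J.H., Verwer, S.: Exact DFA identification using SAT solvers. In: ICGI 2010. Volume 6339 of LNCS. Springer (2010) 66–79
14. Laumen, J., Snel, L., Vaandrager, F.: An $L^{\#}$ based algorithm for active learning of minimal separating automata. arXiv:2605.15294 (2026)
15. Vaandrager, F., Melse, I.: New fault domains for conformance testing of finite state machines. In: CONCUR 2025. Volume 348 of LIPIcs (2025), article 34
16. Hoffman, A.J.: On eigenvalues and colorings of graphs. In: Graph Theory and its Applications. Academic Press (1970) 79–91
17. Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)
18. Alon, N.: Explicit Ramsey graphs and orthonormal labelings. Electronic Journal of Combinatorics **1** (1994) R12
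19. Carlitz, L., Uchiyama, S.: Bounds for exponential sums. Duke Mathematical Journal **24** (1957) 37–41

## A Appendix

### A.1 Finding the table is NP-hard

We prove Theorem 4 by a reduction from 4-colourability, which is NP-complete [17]. Let $\Gamma$ be a graph on $\{1, \dots, m\}$. Choose distinct codes $c_1, \dots, c_m \in \{0,1\}^\ell$ with $1\leq\ell\leq m$, and take the elements of $\{0,1\}^2$ as colours. The finite language $L$ consists of the *short* and *long* words

$$c_i\,\alpha\,0\,c_i\,0 \qquad\text{and}\qquad c_i\,\alpha\,1\,c_i\,\tau\,c_i\,1,$$

for all $i$, all $\alpha \in \{0,1\}^2$ and all $\tau \in \{0,1\}^4$. We call the positions of $\alpha$ and $\tau$ *free*, and the bit after $\alpha$ the *branch bit*. Put

$$s_{i\alpha} = c_i\alpha 0 c_i 0, \qquad r_{i\alpha} = c_i \alpha 1, \qquad w_{i\alpha} = c_i \alpha\alpha c_i 1,$$
$$S_{i\alpha} = Pref(\{s_{i\alpha}0,\ r_{i\alpha}w_{i\alpha}\}), \qquad E_{i\alpha} = Suff(\{s_{i\alpha},\ w_{i\alpha}\}).$$

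The pairs $(i,\alpha)$ and $(j,\beta)$ *agree* unless $i = j$ and $\alpha \neq \beta$, or $ij$ is an edge of $\Gamma$ and $\alpha = \beta$. Let $X$ be the union of the sets $S_{i\alpha} \cdot \{\varepsilon, 0, 1\} \cdot E_{j\beta}$ over all agreeing pairs, labeled according to $L$. Both $X$ and $\mathcal{A}_L$ can be computed in polynomial time.

**Lemma 6.** *If $\Gamma$ is 4-colourable, then $X$ contains a complete table.*

Proof. For a proper colouring $\sigma$, let $S = \bigcup_i S_{i\sigma(i)}$ and $E = \bigcup_i E_{i\sigma(i)}$. These sets are prefix-closed and suffix-closed, respectively. All pairs $(i,\sigma(i))$ agree with one another, so all cells of the table are in $X$.

Changing free bits in a prefix of a word of $L$ does not change its class. Hence $S$ meets every class other than the failure class, and it meets that one in $s_{1\sigma(1)}0$. Every class other than the failure class also has a continuation into $L$ that belongs to $E$. Indeed, it contains a prefix of some $s_{i\sigma(i)}$, or a string $r_{i\sigma(i)}y$ with $y$ a prefix of $w_{i\sigma(i)}$.

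To see that $E$ separates all classes, it now suffices to show that $ue, ve \in L$ implies $u \equiv_L v$. If $|e| \leq \ell+1$, then $u$ contains the first code, the branch bit and all free bits of $ue$. So $e$ is its only continuation into $L$, and the same holds for $v$. If $|e| > \ell+1$, then $e$ determines both the index $i$ and whether the word is short or long. So $u$ and $v$ have the same length and differ only in free positions. □

**Lemma 7.** *If $i \neq j$ and the strings $r_{i\alpha}$ and $r_{j\beta}$ are obviously different, then $(i,\alpha)$ and $(j,\beta)$ agree.*

Proof. By symmetry we may assume that $r_{i\alpha}w \in X_+$ and $r_{j\beta}w \in X_-$. Then $w = c_i \tau c_i 1$ for some $\tau \in \{0,1\}^4$. No string in any of the sets $E_{k\gamma}$ is longer than $w$.

Write $r_{j\beta}w = uae$ according to the definition of $X$. Since $|e| \leq |w|$, the string $u$ begins with $c_j\beta$. So it was taken from $S_{j\beta}$, and it is a prefix of $r_{j\beta}w_{j\beta}$. Since $c_i \neq c_j$, we have $|u| < |r_{j\beta}| + \ell$. Therefore $e$ ends with $\tau c_i 1$. It follows that $e$ was taken from $E_{i\gamma}$, where $\tau = \gamma\gamma$ and $(i,\gamma)$ agrees with $(j,\beta)$.

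Now write $r_{i\alpha}w = u'a'e'$ in the same way. As before, $u'$ was taken from $S_{i\alpha}$ and is a prefix of $r_{i\alpha}w_{i\alpha}$. If $e'$ overlaps $\tau$, it ends with $c_i1$. It is then a suffix of some $w_{i\gamma'}$ with $(i,\gamma')$ agreeing with $(i,\alpha)$, which forces $\gamma' = \alpha$.

Thus every position of $\tau$ covered by $u'$ or $e'$ carries the same bit as in $\alpha\alpha$. At most one position is covered by $a'$. But $\gamma\gamma$ and $\alpha\alpha$ differ in an even number of positions, so $\gamma = \alpha$. □

The class of $r_{i\alpha}$ consists of exactly the four strings $r_{i\beta}$, since these are the only strings that $w_{i\alpha}$ continues into $L$. A basis meets every class, so it contains one string $r_{i\sigma(i)}$ for each $i$. By Lemma 7, $\sigma$ is a proper colouring.

Together with Lemma 6, this shows that the following are equivalent: $\Gamma$ is 4-colourable; $X$ contains a complete table; $X$ hides a table for $L$; $X$ has a basis. Both decision problems are therefore NP-hard.

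Finally, suppose that a polynomial-time algorithm finds a basis under the stated promise. Running it on $X$ for its time bound and checking its output would decide whether $\Gamma$ is 4-colourable. This proves Theorem 4. □

### A.2 Samples without a table

For Theorem 6 we need triangle-free graphs with small eigenvalues. We use a standard construction from BCH codes, of the kind employed by Alon [18].

**Lemma 8.** *Let $\kappa \geq 2$ be a power of two. There is a triangle-free $(\kappa-1)$-regular graph $F$ on $\kappa^2$ vertices whose eigenvalues on the vectors of sum zero have absolute value at most $3\sqrt\kappa$.*

Proof. Let $F$ be the Cayley graph of the additive group $\mathbb{F}_\kappa^2$ with generators $(s, s^3)$, $s \neq 0$. A triangle would give non-zero $r, s, t$ with $r = s + t$ and $r^3 + s^3 + t^3 = 0$. In characteristic two the latter sum equals $rst \neq 0$, so there is no triangle.

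The eigenvalues in question are the sums $\sum_{s \neq 0} (-1)^{\mathrm{Tr}(\alpha s + \beta s^3)}$ with $(\alpha,\beta) \neq (0,0)$. Taken over all $s\in\mathbb{F}_\kappa$, such a sum vanishes if $\beta = 0$. Otherwise it has absolute value at most $2\sqrt\kappa$ by the Carlitz-Uchiyama bound [19]. Omitting $s = 0$ changes it by one. □

Proof of Theorem 6. Let $Q$ be the state set of $\mathcal{A}_L$. Take $F$ from Lemma 8 with $16I^2 \leq \kappa < 32I^2$. Let $H$ have the vertices $(q,y)$, where $q \in Q$ and $y$ is a vertex of $F$. Join $(q,y)$ and $(q',y')$ if $q \neq q'$ and $yy'$ is an edge of $F$.

The graph $H$ is triangle-free because $F$ is, and it satisfies (S1) with $d = \kappa - 1$. Its adjacency matrix is the tensor product of those of the complete graph on $Q$ and of $F$. On vectors that sum to zero on each block, its eigenvalues therefore have absolute value at most

$$3(I-1)\sqrt\kappa \leq 3\kappa/4 \leq d-1.$$

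So (S2) holds as well.

*The sample.* Call the vertices of $H$ and the states in $Q$ *nodes*. Number the nodes by the even integers $0, 2, 4, \dots$, giving $0$ to the start state. Let $g_q$ be a shortest string leading to $q$. To the node $(q,y)$ or $q$ with number $i$, assign the string $0^i g_q$, where $0$ is the neutral letter. Let $K$ be the set of strings assigned to the vertices of $H$, and let $t_q$ be the string assigned to the node $q$. We say that all strings $t_qa$ with $a \in \Sigma \cup \{\varepsilon\}$ belong to the node $q$.

Form the following pairs of strings, called *links*:

- the two strings of each edge of $H$;
- each $t_qa$, paired with one string from every block of $K$ other than that of the state $[t_qa]$.

Number the links by the even integers $0, 2, 4, \dots$ too. For the link $\{u,v\}$ with number $j$, choose a shortest string $e$ separating $[u]$ from $[v]$, and put $ue0^j$ and $ve0^j$ into $X$ with their correct labels. The size of $X$ is polynomial in $I$ and $|\Sigma|$.

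*Part (b).* Linked strings are obviously different, so $K$ is a scattered basis and (I1) identifies all strings $t_qa$. These include $\varepsilon$ and cover all transitions, which gives (T1) and (T2). Since $I \geq 2$, there is a rejecting state, and $\varepsilon$ separates it from each accepting state $q$. So $X_+$ contains a string $t_q0^j$, which gives (T3). These properties persist in larger samples of $L$, and Theorem 5 applies.

*Part (a).* Shortest access strings and shortest separating strings contain no neutral letter. Consider a word $ue0^j \in X$ that is not in $0^*$, and let $i$ be the number of the node of $u$. The initial run of zeros of this word has length $i$ or $i+1$, and its final run has length $j$ or $j+1$. As $i$ and $j$ are even, the initial run determines the node and the final run determines the link.

Let $Z$ be a set of at least two pairwise obviously different strings. At most one of them is in $0^*$, since all such strings are equivalent. Each of the others contains the entire initial run of every sample word extending it, and so determines a node. Divide these others into two parts, according to whether they are in $L$.

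Let $x$ and $y$ be distinct strings in the same part, and let $f$ witness that they are obviously different. Since $0$ is neutral, $f \notin 0^*$. Thus $xf$ and $yf$ have the same final run of zeros, and they are the two words of a single link. The nodes of $x$ and $y$ are therefore distinct and joined by a link.

A set of pairwise linked nodes contains at most two vertices of $H$, because $H$ is triangle-free. It contains at most one node from $Q$, because no two of those are linked. So each part has at most three elements, and $|Z| \leq 1 + 3 + 3 = 7$. □
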